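\documentclass[preprint]{elsarticle}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\D{\mathbb{D}}\def\T{\mathbb{T}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\cR{\mathcal{R}}\def\cL{\mathcal{L}}\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}\def\cF{\mathcal{F}}\def\cQ{\mathcal{Q}}
\def\ii{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{Attainment of the Infimum in the H-infinity Output Feedback Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
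\begin{abstract}
We determine when the $H_\infty$ output feedback control problem has an optimal controller. The plant is any stabilizable and detectable MIMO system of order $n$, with no assumption on its zeros or on the ranks of its transfer matrices. If the infimum is positive, then exactly one of two alternatives holds. Either a linear time-invariant controller of order at most $n$ attains it, or the internal gain of the loop diverges along every minimizing sequence of controllers, including infinite-dimensional, time-varying and nonlinear ones. At most $2n+1$ linear matrix inequality (LMI) problems decide between the alternatives and yield an optimal controller when one exists. One LMI suffices unless the control and measurement channels share a zero on the imaginary axis or at infinity. The main analytic step shows that a nonstrict model matching problem with rational data has a rational solution whenever it has a bounded analytic one.
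\end{abstract}
\end{frontmatter}

\section{Introduction}
The $H_\infty$ control problem of Zames \cite{Zames} asks for a stabilizing controller that minimizes the closed-loop norm. The Riccati approach \cite{DGKF} and the linear matrix inequality (LMI) approach \cite{GA,IS} decide whether this norm can be made strictly smaller than a given number. If so, they produce a controller whose order is at most that of the plant. This determines the infimum $\gamma^*$, but does not tell whether it is attained.

Waki, Ebihara and Sebe \cite{WES} found an explicit form of $\gamma^*$ for plants with scalar signals. They were motivated by two difficulties: the LMI problem may have no minimizer, and controllers computed near the infimum may be fragile. Here we take up the questions behind these difficulties. When does an optimal controller exist, what order does it need, and when is fragility unavoidable?

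\subsection*{Contribution}
We consider the generalized plant
\begin{align}\label{plant}
\left\{\begin{array}{lll}
\dot x&=&Ax+B_1w+B_2u\\
z&=&C_1x+D_{11}w+D_{12}u\\
y&=&C_2x+D_{21}w,
\end{array}\right.
\end{align}
where $A\in\R^{n\times n}$ and the other signals have arbitrary dimensions. The only standing assumption is that $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable. A {\itshape stabilizing controller} is a finite-dimensional, proper, linear time-invariant (LTI) controller for which the closed-loop state matrix is Hurwitz. The infimum of the closed-loop $H_\infty$ norm over these controllers is $\gamma^*$.

We compare them with a much larger class. A causal map $K$ with $K(0)=0$ is {\itshape admissible} if
\begin{align}\label{loop}
\dot x=Ax+B_2u+v_1,\qquad u=K(C_2x+v_2),\qquad x(0)=0
\end{align}
has a unique solution for each $v=(v_1,v_2)\in L_2$, and $v\mapsto(x,u)$ is a causal Lipschitz map from $L_2$ to $L_2$. We call its Lipschitz constant $\mu(K)$ the {\itshape internal gain}. The performance of $K$ on \eqref{plant} is $J(K)=\sup_{w\ne0}\|z\|_2/\|w\|_2$. Every stabilizing controller is admissible, and then $J(K)$ is the closed-loop $H_\infty$ norm.

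The main result uses the {\itshape reduced LMI} \eqref{LMI}, which is the usual nonstrict LMI with the stable zero dynamics deleted. It also uses a Hautus-type condition on a solution, namely that its {\itshape resonances} are trivial (Definition \ref{def:res}).

\begin{theorem}\label{thm:main}
For every $\gamma>0$, the following statements are equivalent.
\begin{itemize}
\item[(I)] Some stabilizing controller $K$ of order at most $n$ satisfies $J(K)\le\gamma$.
\item[(II)] There are admissible controllers $K_k$ with $\limsup_k J(K_k)\le\gamma$ and $\sup_k\mu(K_k)<\infty$.
\item[(III)] The reduced LMI at level $\gamma$ has a solution all of whose resonances are trivial.
\end{itemize}
Statement (III) can be decided by finding a relative interior point, or detecting infeasibility, in at most $2n+1$ LMI problems. If the subsystems $G_{zu}$ and $G_{yw}$ have no common zero on $\ii\R\cup\{\infty\}$, then (I)--(III) are also equivalent to the feasibility of the reduced LMI.
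\end{theorem}

\begin{remark}
\begin{enumerate}
\item The level of interest is $\gamma=\gamma^*$. We exclude $\gamma=0$, which is the classical problem of disturbance decoupling with stability \cite{SW}.
\item A constant sequence is allowed in (II). Hence, if any admissible controller attains $\gamma^*>0$, then an LTI controller of order at most $n$ does. The Lipschitz property is used in the proof, and we make no claim for loops that merely have finite gain.
\item The bound $n$ is sharp, and the condition on resonances cannot be omitted in general. See Section \ref{sec:app}.
\end{enumerate}
\end{remark}

The proof treats three classes of controllers, and reduces each of the last two to its predecessor.
\begin{description}
\item[Case 1] Finite-dimensional LTI controllers of any order.
\item[Case 2] LTI controllers whose Youla parameter is any $H_\infty$ function.
\item[Case 3] Admissible controllers, and sequences of them.
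\end{description}

\subsection*{Why do we need a different reduction?}
The reduction in \cite{WES} eliminates the variables attached to stable, imaginary and infinite zeros. It preserves $\gamma^*$, but the resulting problem has a minimizer whether or not an optimal controller exists. The unreduced LMI does not decide existence either: at $\gamma^*$ it can be feasible when there is no optimal controller, and infeasible when there is one. We therefore delete only the stable part. A solution of the remaining LMI gives a closed loop that may still have undamped modes, and resonances describe exactly the modes that the solution forces.

\subsection*{Related work}
For arbitrary zeros, the strict inequality $J(K)<\gamma$ is treated in \cite{Sch92,GA,IS}. Optimal solutions and their degrees are studied in \cite{LH,GLDKS} under regularity assumptions that exclude zeros on $\ii\R\cup\{\infty\}$. Scherer \cite{Sch94} studied attainment for state feedback.

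The closest precursor of Case 1 is the nonstrict synthesis theory of Willems and Trentelman \cite{TW,WT}. They place a dissipative controllable behavior between two given behaviors by coupling two storage functions, and our models are a state-space form of this idea. Attainment requires in addition a proper controller and internal stability, and these requirements are where zeros on $\ii\R\cup\{\infty\}$ cause difficulty. The need for an extra condition in nonstrict elimination of variables is shown in \cite{Meijer}. The recent work \cite{SJ} uses a nonstrict LMI to compute the value, and points out that its solutions need not give stabilizing controllers.

Case 2 contains matrix-valued boundary interpolation problems with several nodes and derivative conditions of any order; see \cite{BD} for the established theory. For scalar functions and one node, Agler, Lykova and Young \cite{ALY1,ALY2} give a solvability criterion and show that weak solvability implies analytic solvability. Rationality at the optimum should not be taken for granted: Megretski \cite{Meg} showed that it fails when the unknown is structured. Our proof uses the duality and dimension reduction familiar from extremal problems \cite{Duren,PT}, and an estimate of Julia--Carath\'eodory type.

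That time-varying or nonlinear control does not lower the {\itshape value} $\gamma^*$ goes back to \cite{FF,KP}. In Case 3 we combine the classical devices of time averaging and Gaussian linearization so as to preserve the internal gain as well. To our knowledge, neither an existence criterion nor an order bound for optimal output feedback controllers was known for the general plant \eqref{plant}.

\subsection*{Organization of this paper}
Section \ref{sec:pre} collects facts on zeros. Section \ref{sec:ref} introduces the reduced LMI and reformulates the control problem. Sections \ref{sec:case1} to \ref{sec:case3} treat the three cases. Section \ref{sec:app} gives an application and examples, and Section \ref{sec:con} concludes. The appendices contain quoted results and the proofs of three lemmas.

\subsection*{Notation and symbols}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $L_2=L_2[0,\infty)$ and $\He(M)=M+M^*$. Real spaces, maps and forms are complexified when necessary. The open unit disc is $\D$, the unit circle is $\T$, and $dm$ is normalized Lebesgue measure on $\T$. For a rational matrix $R$ we put $R^\sim(\lambda)=R(1/\bar\lambda)^*$, so that $R^\sim=R^*$ on $\T$.

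\section{Preliminaries}\label{sec:pre}
As in \cite{WES}, zeros refer to realizations. A point $s\in\C$ is a {\itshape zero of $G_{yw}$} if
\begin{align}\label{pencil}
\begin{pmatrix}A-sI&B_1\\C_2&D_{21}\end{pmatrix}
\end{align}
has less than its normal rank. The point $\infty$ is a zero if $\rank D_{21}$ is less than the normal rank of $G_{yw}(s)=C_2(sI-A)^{-1}B_1+D_{21}$. The zeros of $G_{zu}$ are defined from $(A,B_2,C_1,D_{12})$ in the same way.

Let $\cV\subset\R^n$ be the largest subspace for which some $F$ satisfies
\begin{align}\label{friend}
(A+B_2F)\cV\subset\cV,\qquad(C_1+D_{12}F)\cV=0,\qquad(A+B_2F)|_{\cV}\mbox{ is Hurwitz}.
\end{align}
It consists of the initial states from which, with $w=0$, some input gives $z\equiv0$ and exponentially decaying $(x,u)$; see \cite{SW,TSH}. Let $\cV_d$ be the corresponding subspace for $(A^T,C_2^T,B_1^T,D_{21}^T)$, and put
\[
\cS=\cV^\perp,\qquad\cT=\cV_d^\perp .
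\]
For scalar signals and $D_{12}D_{21}\ne0$, these spaces are spanned by the state components of the null vectors that \cite{WES} associates with the zeros in the closed right half plane. Define
\begin{align*}
\cL&=\{(\xi,\zeta):\xi\in\cS,\ B_2^T\xi+D_{12}^T\zeta=0\},\\
\cR&=\{(x,w):x\in\cT,\ C_2x+D_{21}w=0\}.
\end{align*}
For elements of $\cL$ and $\cR$ we always use the abbreviations
\begin{align*}
\xi'&=A^T\xi+C_1^T\zeta,&\eta&=B_1^T\xi+D_{11}^T\zeta,\\
x'&=Ax+B_1w,&z&=C_1x+D_{11}w.
\end{align*}
They satisfy
\begin{align}\label{green}
\xi^Tx'+\zeta^Tz=\xi'^Tx+\eta^Tw .
\end{align}
Let $P_s(x,w)=x'-sx$ for $s\in\C$, and $P_\infty(x,w)=x$. The next lemma is proved in \ref{app:zero}.

\begin{lemma}\label{lem:zero}
We have $x'\in\cT$ for all $(x,w)\in\cR$. If $s\in\ii\R\cup\{\infty\}$ is not a zero of $G_{yw}$, then $P_s$ maps $\cR$ onto $\cT$. The corresponding statements hold for $\cL$, $\cS$ and $G_{zu}$.
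\end{lemma}

\section{$H_\infty$ output feedback control problem and its reformulation}\label{sec:ref}
After dividing $z$ by $\gamma$, we may assume that $\gamma=1$. The reduced LMI at level $\gamma$ means the following LMI for the plant scaled in this way.

\subsection{The reduced LMI and its resonances}
For symmetric operators $X$ on $\cS$ and $Y$ on $\cT$, we require
\begin{align}\label{LMI}
\left\{\begin{array}{ll}
D_X(\xi,\zeta):=|\zeta|^2-|\eta|^2-2\xi^TX\xi'\ge0&\mbox{on }\cL,\\
D_Y(x,w):=|w|^2-|z|^2-2x^TYx'\ge0&\mbox{on }\cR,\\
\Gamma(\xi,x):=\xi^TX\xi-2\xi^Tx+x^TYx\ge0&\mbox{on }\cS\times\cT.
\end{array}\right.
\end{align}
If $\cS$ and $\cT$ are replaced by $\R^n$, this is the nonstrict form of the LMI in \cite{GA,IS}, up to Schur complements.

\begin{definition}\label{def:res}
Let $(X,Y)$ solve \eqref{LMI}. Take complex vectors $(\xi,\zeta)\in\ker D_X$ and $(x,w)\in\ker D_Y$ with $w=\eta$, and put $p=(\xi,x)$ and $p'=(-\xi',x')$. The pair $(p,p')$ is a {\itshape resonance} of $(X,Y)$ if
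\[
p'\cos\theta-\ii p\sin\theta\in\ker\Gamma\quad\mbox{for some }\theta\in\R .
\]
It is {\itshape trivial} if both $p$ and $p'$ belong to $\ker\Gamma$.
\end{definition}
The frequency of the resonance is $\tan\theta\in\R\cup\{\infty\}$.

\subsection{Description of closed loops by models}
A {\itshape model over $(\cS,\cT)$} is a system $\dot h=ah+bw$, $z=ch+dw$ on a finite-dimensional real inner product space $H$, together with linear maps $\alpha:\cS\to H$ and $\beta:\cT\to H$, such that
\begin{align}
\langle\alpha\xi,\beta x\rangle&=\xi^Tx&&\mbox{on }\cS\times\cT,\label{M1}\\
(a\beta x+bw,\ c\beta x+dw)&=(\beta x',z)&&\mbox{on }\cR,\label{M2}\\
(a^T\alpha\xi+c^T\zeta,\ b^T\alpha\xi+d^T\zeta)&=(\alpha\xi',\eta)&&\mbox{on }\cL.\label{M3}
\end{align}
We also use this definition with $\R^n$ in place of $\cS$ or $\cT$, enlarging $\cL$ or $\cR$ accordingly. Condition \eqref{M3} says that, for $(\xi,\zeta)\in\cL$ and all $h,w$,
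\begin{align}\label{M3b}
\langle\alpha\xi,ah+bw\rangle+\zeta^T(ch+dw)=\langle\alpha\xi',h\rangle+\eta^Tw .
\end{align}
Thus $\alpha$ enters only through the functionals $\langle\alpha\xi,\cdot\rangle$, and we may change the inner product if we keep these functionals. A model is {\itshape stable} if $a$ is Hurwitz, and {\itshape passive} if $2\langle h,ah+bw\rangle\le|w|^2-|ch+dw|^2$ for all $h,w$.

\begin{lemma}\label{lem:loop}
Up to a change of coordinates, the models over $(\R^n,\R^n)$ are the closed loops of \eqref{plant} with proper LTI controllers. The order of the controller is $\dim H-n$.
\end{lemma}
\begin{proof}
By \eqref{M1} we can choose coordinates and an inner product in which $\alpha=\beta=\left(\begin{smallmatrix}I\\0\end{smallmatrix}\right)$. Put
\[
\Delta=\begin{pmatrix}a&b\\c&d\end{pmatrix}-\begin{pmatrix}A&0&B_1\\0&0&0\\C_1&0&D_{11}\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}0&B_2\\I&0\\0&D_{12}\end{pmatrix},\quad
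\mathbf C=\begin{pmatrix}0&I&0\\C_2&0&D_{21}\end{pmatrix}.
\]
Conditions \eqref{M2} and \eqref{M3} say that $\Delta\ker\mathbf C=0$ and $\Delta^T\ker\mathbf B^T=0$. This holds exactly when $\Delta=\mathbf B\left(\begin{smallmatrix}A_K&B_K\\C_K&D_K\end{smallmatrix}\right)\mathbf C$ for some controller matrices $A_K,B_K,C_K,D_K$.
\end{proof}

\begin{lemma}\label{lem:restrict}
If a stabilizing controller satisfies $J(K)\le1$, then there is a stable passive model over $(\cS,\cT)$.
\end{lemma}
\begin{proof}
Regard the closed loop as a model over $(\R^n,\R^n)$. Let $H_r$ be its reachable subspace and $H_o$ its unobservable subspace. A free motion in $H_o$ decays and has $z\equiv0$, so its plant state lies in $\cV$. Hence $\alpha\cS\perp H_o$. Transposition gives $\beta\cT\subset H_r$.

Therefore $\beta|_\cT$ and the functionals $\langle\alpha\xi,\cdot\rangle$, $\xi\in\cS$, pass to the minimal realization on $H_r/(H_r\cap H_o)$. There they still satisfy \eqref{M1}, \eqref{M2} and \eqref{M3b}. Fact \ref{f:brl} provides an inner product for which this realization is passive.
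\end{proof}

The next lemma restores the stable zero dynamics without exceeding the order of the plant. It is proved in \ref{app:lift}.

\begin{lemma}\label{lem:lift}
Suppose that a stable model over $(\cS,\cT)$ satisfies $H=\im\alpha+\im\beta$. Then its transfer matrix is the closed-loop transfer matrix of a stabilizing controller of order at most $n$.
\end{lemma}

\section{Analysis of Case 1}\label{sec:case1}
We apply the Cayley transform to the model, so that $\infty$ is treated like any other frequency. A passive system defines a contraction $U$ by
\[
U\big((h-\dot h)/\sqrt2,\ w\big)=\big((h+\dot h)/\sqrt2,\ z\big),
\]
and its upper left block is $U_{11}=(I+a)(I-a)^{-1}$. Every contraction with $I+U_{11}$ invertible arises in this way, and the transposed system corresponds to $U^T$. With $x^\pm=(x\pm x')/\sqrt2$ and $\xi^\pm=(\xi\pm\xi')/\sqrt2$, conditions \eqref{M2} and \eqref{M3} become
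\begin{align}\label{U}
U(\beta x^-,w)=(\beta x^+,z)\ \mbox{ on }\cR,\qquad U^T(\alpha\xi^-,\zeta)=(\alpha\xi^+,\eta)\ \mbox{ on }\cL.
\end{align}
We call $(H,\alpha,\beta,U)$ a {\itshape contractive model} if $\|U\|\le1$ and \eqref{M1} and \eqref{U} hold. We call it stable if $U_{11}$ has no eigenvalue on $\T$. Stable contractive models are then the same as stable passive models.

\begin{lemma}\label{lem:gram}
\begin{enumerate}
\item For every contractive model, $(X,Y)=(\alpha^T\alpha,\beta^T\beta)$ solves \eqref{LMI}. If the model is stable, all resonances of $(X,Y)$ are trivial.
\item Every solution of \eqref{LMI} arises from a contractive model with $H=\im\alpha+\im\beta$. If all its resonances are trivial, this model can be chosen stable.
\end{enumerate}
\end{lemma}
\begin{proof}
If \eqref{M1} holds and $(X,Y)=(\alpha^T\alpha,\beta^T\beta)$, then $\Gamma=|\beta x-\alpha\xi|^2$ and
\begin{align}\label{defect}
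D_X=|(\alpha\xi^-,\zeta)|^2-|(\alpha\xi^+,\eta)|^2,\qquad D_Y=|(\beta x^-,w)|^2-|(\beta x^+,z)|^2 .
\end{align}
Hence a contractive model gives a solution of \eqref{LMI}.

Take $(\xi,\zeta)\in\ker D_X$ and $(x,w)\in\ker D_Y$, and put $h=\beta x-\alpha\xi$ and $h'=\beta x'+\alpha\xi'$. The contraction $U^T$ preserves the norm of $(\alpha\xi^-,\zeta)$, so $U(\alpha\xi^+,\eta)=(\alpha\xi^-,\zeta)$. Subtracting this from the first equation in \eqref{U} gives
\begin{align}\label{iso}
U\big((h-h')/\sqrt2,\ w-\eta\big)=\big((h+h')/\sqrt2,\ z-\zeta\big).
\end{align}
For a resonance we have $w=\eta$ and $(h,h')=(g\cos\theta,\ii g\sin\theta)$ for some $g$. Then \eqref{iso} gives $U_{11}g=\exp(2\ii\theta)g$. In a stable model this forces $g=0$, so the resonance is trivial. This proves the first assertion.

Conversely, let $(X,Y)$ solve \eqref{LMI}. A minimal factorization $\Gamma=|\beta x-\alpha\xi|^2$ gives $H=\im\alpha+\im\beta$ and \eqref{M1}. By \eqref{defect}, the two prescriptions in \eqref{U} define contractions on the subspaces $\mathcal D=\{(\beta x^-,w)\}$ and $\mathcal D_*=\{(\alpha\xi^-,\zeta)\}$. By \eqref{M1} and \eqref{green}, they are compatible in the sense of Fact \ref{f:parrott}. Hence some contraction $U$ satisfies \eqref{U}.

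We now modify $U$ so that it preserves the norm of as few vectors as possible. Let $\cI$ be the space of all arguments of $U$ in \eqref{iso}, and let $\cI_*=U\cI$. Since $U^TU=I$ on $\cI$, we have $U=U|_\cI\oplus U'$ with $U':\cI^\perp\to\cI_*^\perp$. If $k$ is the projection of $(\beta x^-,w)\in\mathcal D$ to $\cI^\perp$, then
\[
|k|^2-|U'k|^2=D_Y(x,w).
\]
If this number is zero, then $(\beta x^-,w)\in\cI$ and $k=0$. Thus $U'$ has norm less than one on the projection of $\mathcal D$. Likewise, $U'^T$ has norm less than one on the projection of $\mathcal D_*$ to $\cI_*^\perp$. By Fact \ref{f:parrott} we can replace $U'$ by an operator of norm less than one with the same two restrictions. The new $U$ satisfies \eqref{U}, and preserves norms only on $\cI$.

Suppose that $U_{11}g=\exp(2\ii\theta)g$ with $g\ne0$. Then $U$ preserves the norm of $(g,0)$, so $(g,0)$ belongs to the complexification of $\cI$. By \eqref{iso}, we obtain vectors with $w=\eta$, $h-h'=\sqrt2g$ and $h+h'=\exp(2\ii\theta)(h-h')$. The last equation is $h'\cos\theta=\ii h\sin\theta$, so these vectors form a nontrivial resonance. This proves the second assertion.
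\end{proof}

\begin{theorem}\label{thm:case1}
If a stabilizing controller of any order satisfies $J(K)\le1$, then (III) holds. Moreover, (III) implies (I). If $G_{zu}$ and $G_{yw}$ have no common zero on $\ii\R\cup\{\infty\}$, then the feasibility of \eqref{LMI} already implies (I).
\end{theorem}
\begin{proof}
The first two claims follow from Lemmas \ref{lem:restrict}, \ref{lem:lift} and \ref{lem:gram}, because a stable passive system has $H_\infty$ norm at most one.

For the third, take a contractive model with $H=\im\alpha+\im\beta$. If $U_{11}g=\lambda g$ and $|\lambda|=1$, then contractivity gives $U(g,0)=(\lambda g,0)$ and $U^T(g,0)=(\bar\lambda g,0)$. Hence these eigenvectors span the complexification of a real subspace $H_u$, this span has an orthonormal basis of eigenvectors, and $U$ is the direct sum of an orthogonal map on $H_u$ and a contraction whose upper left block has no eigenvalue on $\T$.

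By \eqref{U}, such an eigenvector satisfies
\[
g^*\beta(x^+-\lambda x^-)=0\ \mbox{ on }\cR,\qquad g^*\alpha(\xi^+-\bar\lambda\xi^-)=0\ \mbox{ on }\cL .
\]
The map $(x,w)\mapsto x^+-\lambda x^-$ is a nonzero multiple of $P_s$, where $s=(\lambda-1)/(\lambda+1)\in\ii\R\cup\{\infty\}$. Since zeros occur in conjugate pairs, Lemma \ref{lem:zero} and the hypothesis show that $g^*\beta=0$ or $g^*\alpha=0$. Therefore $H_u$ contributes nothing to $\langle\alpha\xi,\beta x\rangle$.

Projecting $\alpha$ and $\beta$ to $H_u^\perp$ thus preserves \eqref{M1} as well as \eqref{U}. The resulting model is stable, and Lemma \ref{lem:lift} applies to it.
\end{proof}

When there are common zeros, (III) is decided by passing to smaller faces of the feasible set, in the manner of facial reduction \cite{BW}. Let $\cF_0$ be the solution set of \eqref{LMI}, and repeat the following for $j=0,1,\ldots$.
\begin{enumerate}
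\item If $\cF_j$ is empty, stop: (III) is false.
\item Choose $(X_j,Y_j)$ in the relative interior of $\cF_j$. If all its resonances are trivial, stop: (III) is true.
\item Otherwise choose a nontrivial resonance $(p,p')$. Obtain $\cF_{j+1}$ from $\cF_j$ by adding the conditions $p,p'\in\ker\Gamma$, which are affine equations in $(X,Y)$.
\end{enumerate}
By the proof of Lemma \ref{lem:gram}, the test in the second step and the resonance in the third are obtained from the eigenvectors of the single matrix $U_{11}$.

\begin{proposition}\label{prop:alg}
This procedure stops with the correct answer at some $j\le2n$.
\end{proposition}
\begin{proof}
The three forms in \eqref{LMI} are affine in $(X,Y)$ and positive semidefinite on $\cF_j$. Hence their kernels at a relative interior point are contained in their kernels at every point of $\cF_j$. A resonance of $(X_j,Y_j)$ is therefore a resonance of every point of $\cF_j$, and the third step discards no solution whose resonances are all trivial. Moreover, the kernel of $\Gamma$ at $(X_{j+1},Y_{j+1})$ strictly contains its kernel at $(X_j,Y_j)$. Since $\dim(\cS\times\cT)\le2n$, no nontrivial resonance can remain at $j=2n$.
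\end{proof}

\section{Analysis of Case 2}\label{sec:case2}
In this section $H_\infty$, $H_1$ and $H_2$ are Hardy spaces on $\D$, and coefficients are complex.

\begin{theorem}\label{thm:case2}
Let $T_1,T_2,T_3$ be arbitrary rational matrices, and put $T(Q)=T_1+T_2QT_3$. If
\begin{align}\label{MM}
\|T(Q)\|\le1\quad\mbox{a.e. on }\T
\end{align}
has a solution $Q\in H_\infty$, then it has a rational solution in $H_\infty$.
\end{theorem}

There may be no slack in \eqref{MM}, so we cannot simply approximate $Q$. We first rescale the inequality according to the order to which it is tight at the zeros of $T_2$ and $T_3$ on $\T$. We then show that the rescaled inequality has a strict solution, unless a part of $Q$ is already rational.

Let $\cN$ be the class of functions $f/q$, where $f\in H_1$ and $q\neq0$ is a polynomial. It is closed under multiplication by rational functions and by $H_\infty$ functions. We repeatedly use the following observation:
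\begin{align}\label{reflect}
\mbox{if $f$ and $\bar f$ are boundary values of functions in $\cN$, then $f$ is rational.}
\end{align}
Indeed, if $q_1f$ and $q_2\bar f$ belong to $H_1$, then $q_1\bar q_2f$ is integrable and has only finitely many nonzero Fourier coefficients.

\subsection{Reduction to square nonsingular factors}
We use induction on the number of entries of $Q$, the case of no entries being trivial. Suppose that $Qa$ is rational for some solution $Q$ and some nonzero rational vector $a$. After scaling, $a$ is the first column of a unimodular polynomial matrix $V$. The first column of $QV$ is then rational. Fixing it leaves a problem of the form \eqref{MM} for the other columns, and the induction hypothesis applies. The same argument works for rows. Hence we may assume that
\begin{align}\label{irred}
\begin{array}{l}
\mbox{for no solution $Q$ is $Qa$ or $a^TQ$ rational}\\
\mbox{with a nonzero rational vector $a$.}
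\end{array}
\end{align}
Then $T_2$ has full column rank over the rational functions. Otherwise, after a unimodular transformation, a row of $Q$ would not appear in $T(Q)$ and could be replaced by zero. Similarly, $T_3$ has full row rank. We fix a solution $Q$ from now on.

A rational matrix that is positive semidefinite on $\T$ can be written as $\Theta^\sim\Theta$ with $\Theta$ rational of full row rank. This follows from symmetric Gaussian elimination and the scalar Fej\'er--Riesz theorem. Write $T_2^\sim T_2=\Theta_0^\sim\Theta_0$ with $\Theta_0$ square, and put
\[
T_2^\dagger=(T_2^\sim T_2)^{-1}T_2^\sim,\quad T'(P)=\Theta_0(T_2^\dagger T_1+PT_3),\quad R=I-T_1^\sim(I-T_2T_2^\dagger)T_1 .
\]
On $\T$, the inequality $\|T(P)\|\le1$ is equivalent to $T'(P)^*T'(P)\preceq R$. In particular $R\succeq0$, so $R=\Theta^\sim\Theta$, where $\Theta$ has a rational right inverse $\Theta^\dagger$.

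If a rational vector $a$ satisfies $\Theta a=0$, then $T'(Q)a=0$, so $QT_3a$ is rational. By \eqref{irred} we get $T_3a=0$, and hence $T'(P)a=0$ for every $P$. Thus $T'(P)=T'(P)\Theta^\dagger\Theta$, and \eqref{MM} has the same solutions as $\|T'(P)\Theta^\dagger\|\le1$. This problem has the square left factor $\Theta_0$.

The transposed argument makes the right factor square. It leaves a left factor of full column rank without increasing its number of rows, so that factor stays square. We may therefore assume that $T_2$ and $T_3$ are square and nonsingular.

\subsection{Rescaling of the inequality}
Define
\[
F(P)=\begin{pmatrix}I/2&0\\-T(P)&I/2\end{pmatrix}=F(0)+E_1PE_2,\qquad E_1=-\begin{pmatrix}0\\T_2\end{pmatrix},\quad E_2=\begin{pmatrix}T_3&0\end{pmatrix},
\]
and let $k$ be the size of $F(P)$. Then $P$ satisfies \eqref{MM} exactly when $\He(F(P))\succeq0$ a.e. The matrix $D=\He(F(Q))$ satisfies, a.e. on $\T$,
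\begin{align}\label{Dbound}
(|f_1|-|f_2|)^2\le f^*Df\le2|f|^2\qquad\mbox{for }f=(f_1,f_2).
\end{align}
Choose a polynomial $q\ne0$ such that $qT_3^{-1}$ and $q(T_2^\sim)^{-1}$ have no poles on $\T$, and put
\[
\mathcal E=\Big\{f\in q^{-1}\C[\lambda]^k:\ \int f^*Df\,dm<\infty\Big\}.
\]
This is a $\C[\lambda]$-module between $\C[\lambda]^k$ and $q^{-1}\C[\lambda]^k$. Hence $\mathcal E=\Phi\,\C[\lambda]^k$ for a nonsingular rational matrix $\Phi$. The matrix $W=\Phi^*D\Phi\succeq0$ is integrable. Put
\[
M(\lambda)=\frac12\int\frac{t+\lambda}{t-\lambda}W(t)\,dm(t),\qquad\lambda\in\D .
\]
Then $\He(M)$ is the Poisson integral of $W$, so it is positive semidefinite and has radial limit $W$ a.e. Splitting $W$ into a bounded part and a part of small $L_1$ norm shows that
\begin{align}\label{growth}
(1-|\lambda|)\,\|M(\lambda)\|\to0\quad\mbox{uniformly as }|\lambda|\to1 .
\end{align}
Up to a polynomial, $q^2M$ equals the same transform of the bounded function $q^2W$, and this transform is in $H_2$. Thus $M\in\cN$. The function $\Phi^\sim F(Q)\Phi-M$ is in $\cN$ and is skew-Hermitian on $\T$. By \eqref{reflect}, it is rational.

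We next use the Smith--McMillan forms of $\Phi^\sim E_1$ and $E_2\Phi$. The unimodular factors adjacent to $Q$ can be absorbed into $Q$, which affects neither $D$, nor \eqref{irred}, nor the choice of $q$. We obtain
\[
\Phi^\sim E_1=N_1\begin{pmatrix}\operatorname{diag}(\delta_i)\\0\end{pmatrix},\qquad
E_2\Phi=\begin{pmatrix}\operatorname{diag}(\delta'_j)&0\end{pmatrix}N_2,
\]
where $N_1,N_2$ are unimodular and $\delta_i,\delta'_j$ are nonzero rational functions. Let $u_i$ be the $i$th column of $N_1$, let $v_j$ be the $j$th row of $N_2$, and put $\delta_{ij}=\delta_i\delta'_j$. Throughout, $(i,j)$ ranges over the entries of $Q$. Then
\[
\Psi(P):=\Phi^\sim E_1PE_2\Phi=\sum_{i,j}\delta_{ij}P_{ij}u_iv_j .
\]
Let $d_{ij}$ be the monic polynomial whose zeros are the poles of $\delta_{ij}$ on $\T$, with multiplicity. The matrices $B_{ij}=d_{ij}\delta_{ij}u_iv_j$ have no poles on $\T$.

\begin{lemma}\label{lem:Q0}
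There is a polynomial matrix $Q^0$ such that $C=M-\Psi(Q-Q^0)$ is rational and has no poles on $\T$. Moreover, $\He(C)=\Phi^*\He(F(Q^0))\Phi$ a.e. on $\T$.
\end{lemma}
\begin{proof}
Since $\Psi(Q)-M$ is rational, there are rational $\rho_{ij}$ with
\[
\delta_{ij}(Q_{ij}-\rho_{ij})=(N_1^{-1}MN_2^{-1})_{ij}.
\]
By \eqref{growth}, $Q_{ij}-\rho_{ij}$ tends to zero radially at each zero of $d_{ij}$. As $Q$ is bounded, $\rho_{ij}$ has no pole there. By Hermite interpolation, choose a polynomial $Q^0_{ij}$ such that $\delta_{ij}(\rho_{ij}-Q^0_{ij})$ has no pole at the zeros of $d_{ij}$.

For every $\omega\in\T$, the value of $\delta_{ij}(Q_{ij}-Q^0_{ij})$ at $r\omega$ is now $o(1/(1-r))$. This follows from \eqref{growth} if $d_{ij}(\omega)=0$, and from boundedness otherwise. The rational matrix $C$ satisfies the same estimate, so it has no pole at $\omega$. The last claim follows from $\He(M)=\Phi^*\He(F(Q))\Phi$ a.e. on $\T$.
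\end{proof}

\subsection{Structure of the dual solution}
Suppose that $\He(C+\sum\varphi_{ij}B_{ij})\succ0$ on $\T$ for some polynomials $\varphi_{ij}$. Then the polynomial matrix $Q^0+(d_{ij}\varphi_{ij})$ solves \eqref{MM}, and the proof is complete.

Otherwise, the Hahn--Banach theorem separates this affine family from the open cone of positive definite continuous functions on $\T$. We obtain a nonzero positive semidefinite matrix measure $Z$ with
\begin{align}\label{dual}
\Re\int\Tr(C\,dZ)\le0,\qquad\int\varphi\Tr(B_{ij}\,dZ)=0\quad(\varphi\in\C[\lambda]).
\end{align}
Write $dZ=Z_a\,dm+Z_s\,d\nu$, where $\nu\ge0$ is singular and $\Tr Z_s=1$. By Fact \ref{f:riesz},
\begin{align}\label{FM}
\Tr(B_{ij}Z_a)\in H_1,\qquad\Tr(B_{ij}Z_s)=0\quad\nu\mbox{-a.e.}
\end{align}
The next two lemmas exclude such a measure.

\begin{lemma}\label{lem:ac}
We have $Z_a=0$ a.e.
\end{lemma}
\begin{proof}
The functions $\varphi_{ij}=(Q_{ij}-Q^0_{ij})/d_{ij}$ are analytic in $\D$, and $M=C+\sum\varphi_{ij}B_{ij}$. They satisfy the estimate \eqref{growth}. Indeed, $\varphi_{ij}$ is bounded away from the zeros of $d_{ij}$, while near these zeros we use
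\[
\varphi_{ij}=\big(N_1^{-1}(M-C)N_2^{-1}\big)_{ij}/(d_{ij}\delta_{ij}),
\]
whose denominator does not vanish there. Since $C$ and $B_{ij}$ are analytic near $\T$, it follows that
\[
M(rt)=C(t)+\sum\varphi_{ij}(rt)B_{ij}(t)+o(1)\quad\mbox{uniformly in $t\in\T$ as $r\uparrow1$}.
\]
Each $\varphi_{ij}(r\,\cdot)$ is a uniform limit of polynomials. Hence \eqref{dual} gives
\[
\limsup_{r\uparrow1}\int\Tr\big(\He(M(rt))\,dZ(t)\big)\le0 .
\]
As $\He(M)\succeq0$, Fatou's lemma yields $\Tr(WZ_a)=0$ a.e., that is, $D\Phi Z_a\Phi^*=0$. Writing $\Phi Z_a\Phi^*=\left(\begin{smallmatrix}Z_1&Z_3\\Z_3^*&Z_2\end{smallmatrix}\right)$, we obtain
\[
Z_1=T(Q)^*Z_3^*,\qquad Z_2=T(Q)Z_3,\qquad Z_3^*=Z_2T(Q).
\]
Since $\Tr(B_{ij}Z_a)=-d_{ij}(T_3Z_3T_2)_{ji}$, \eqref{FM} shows that $Z_3\in\cN$. The Hermitian matrix $Z_2$ is then in $\cN$, so it is rational by \eqref{reflect}. Hence $Z_3^*\in\cN$, and $Z_3$ is rational too. Now $QT_3Z_3=T_2^{-1}(Z_2-T_1Z_3)$ is rational, and \eqref{irred} forces $Z_3=0$. It follows that $Z_1$ and $Z_2$ vanish.
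\end{proof}

\begin{lemma}\label{lem:sing}
There are no $\omega\in\T$ and nonzero $Z_0\succeq0$ such that $\Re\Tr(C(\omega)Z_0)\le0$ and $\Tr(B_{ij}(\omega)Z_0)=0$ for all $i,j$.
\end{lemma}
\begin{proof}
Suppose that they exist. We first extract a single vector from $Z_0$. Let $a_i$ and $b_j$ be the orders of vanishing of $\delta_i$ and $\delta'_j$ at $\omega$, counted negatively for poles. If $a_i+b_j\le0$, then $(d_{ij}\delta_{ij})(\omega)\ne0$, so $v_j(\omega)Z_0u_i(\omega)=0$.

Write $Z_0=LL^*$ with $L$ of full column rank. Fix an integer $\tau_0$ larger than all $a_i$ and all $-b_j$. For integers $\tau<\tau_0$ let $\mathcal U_\tau=\operatorname{span}\{L^*u_i(\omega):a_i\le\tau\}$, and let $\mathcal U_{\tau_0}$ be the whole domain of $L$. These spaces increase with $\tau$, and $v_j(\omega)L$ vanishes on $\mathcal U_\tau$ whenever $b_j\le-\tau$. Evaluate $\Tr(L^*C(\omega)L)$ in an orthonormal basis adapted to this chain. For some $\tau$ and some basis vector $e_0\in\mathcal U_\tau\cap\mathcal U_{\tau-1}^\perp$, the vector $e=Le_0\ne0$ satisfies
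\[
\Re\,e^*C(\omega)e\le0,\qquad e^*u_i(\omega)=0\ \ (a_i<\tau),\qquad v_j(\omega)e=0\ \ (b_j<1-\tau).
\]
Define the polynomial vectors
\[
\ell(\lambda)=e^*N_1(\omega)N_1(\lambda)^{-1},\qquad g(\lambda)=N_2(\lambda)^{-1}N_2(\omega)e .
\]
Then $\ell(\omega)=e^*$, $g(\omega)=e$, and
\begin{align}\label{orders}
\ell\Phi^\sim E_1=O(|\lambda-\omega|^{\tau}),\qquad E_2\Phi g=O(|\lambda-\omega|^{1-\tau}).
\end{align}

We next show that $e^*We$ is small near $\omega$. Take $\lambda=(1-\varepsilon)\omega$ with small $\varepsilon>0$, and let $c$ denote constants independent of $\varepsilon$. By \eqref{orders}, $\ell\,\Psi(Q-Q^0)g=O(\varepsilon)$ at $\lambda$. Since $M=C+\Psi(Q-Q^0)$, we get $\Re(\ell Mg)\le c\varepsilon$. Put
\[
I_\varepsilon=\int\frac{e^*W(t)e}{|t-\lambda|^2}\,dm(t).
\]
The Poisson formula, the bound $|We|^2\le\|W\|\,e^*We$ and the Cauchy--Schwarz inequality give, at $\lambda$,
\[
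\Re\,e^*Me\ge\varepsilon I_\varepsilon/2,\qquad|Me|+|M^*e|\le c\sqrt{I_\varepsilon},\qquad\|M\|\le c/\varepsilon .
\]
Substituting $\ell=e^*+O(\varepsilon)$ and $g=e+O(\varepsilon)$, we obtain $I_\varepsilon\le c(1+\sqrt{I_\varepsilon})$. Thus $I_\varepsilon$ is bounded, and Fatou's lemma gives
\begin{align}\label{julia}
\int\frac{e^*W(t)e}{|t-\omega|^2}\,dm(t)<\infty .
\end{align}

Finally, we contradict the definition of $\Phi$. Let $\tilde g=g$ if $\tau\le0$, and $\tilde g=\lambda^{\deg\ell}\ell^\sim$ if $\tau\ge1$. In both cases $\tilde g$ is a polynomial vector and $\tilde g(\omega)$ is a nonzero multiple of $e$. By \eqref{julia}, the vector $f=(f_1,f_2)=\Phi\tilde g/(\lambda-\omega)$ satisfies $\int f^*Df\,dm<\infty$.

By \eqref{orders}, $T_3f_1$ has no pole at $\omega$ in the first case, and $T_2^\sim f_2$ has none in the second. Hence one of $qf_1$ and $qf_2$ has no pole at $\omega$. By \eqref{Dbound}, $|qf_1|-|qf_2|$ is square integrable, so the other has no pole there either. As $q\Phi$ is polynomial, $qf$ is polynomial. Therefore $f\in\mathcal E$, which means that $\tilde g/(\lambda-\omega)$ is polynomial. This contradicts $\tilde g(\omega)\ne0$.
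\end{proof}

By Lemma \ref{lem:ac}, $dZ=Z_s\,d\nu$ with $\nu\ne0$. By \eqref{dual} and \eqref{FM}, some point $\omega$ and $Z_0=Z_s(\omega)$ then have the properties excluded by Lemma \ref{lem:sing}. Hence $Z$ does not exist, and Theorem \ref{thm:case2} is proved.\qed

\section{Analysis of Case 3}\label{sec:case3}
We return to the plant \eqref{plant} and to $H_\infty$ of the right half plane. Choose $F$ and $L$ such that $A+B_2F$ and $A+LC_2$ are Hurwitz, and put
\[
\dot{\hat x}=A\hat x+B_2u-Lr,\quad\hat x(0)=0,\qquad r=y-C_2\hat x,\qquad\tilde u=u-F\hat x .
\]
Whatever the input $u$ is, we have $r=T_3w$ and $z=T_1w+T_2\tilde u$, where $T_1,T_2,T_3$ are fixed real rational matrices in $H_\infty$. For real rational $Q\in H_\infty$, the law $\tilde u=Qr$ is a stabilizing controller with closed-loop transfer matrix $T(Q)=T_1+T_2QT_3$. This is the Youla parametrization \cite{ZDG}.

If $u=K(y)$ with $K$ admissible, then $(\hat x,u)$ is the solution of \eqref{loop} for $v=(-Lr,r)$. Hence $\tilde u=\cQ(r)$ for a causal map $\cQ$ on $L_2$. Its Lipschitz constant is at most $c_0\mu(K)$, where $c_0$ depends only on $F$ and $L$. The following lemma is proved in \ref{app:lin}.

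\begin{lemma}\label{lem:lin}
Let $\cQ:L_2\to L_2$ be causal with Lipschitz constant at most $\mu$, and suppose that $\|T_1w+T_2\cQ(T_3w)\|_2\le\gamma\|w\|_2$ for all $w$. Then some $Q\in H_\infty$ satisfies $\|Q\|_\infty\le\mu$ and $\|T(Q)\|_\infty\le\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (I) implies (II). Assume (II), with $\gamma=1$. Lemma \ref{lem:lin} gives a bounded sequence $Q_k\in H_\infty$ with $\|T(Q_k)\|_\infty\le J(K_k)$. By Montel's theorem, a subsequence converges locally uniformly to some $Q\in H_\infty$, and $\|T(Q)\|_\infty\le1$.

After the substitution $\lambda=(1-s)/(1+s)$, Theorem \ref{thm:case2} gives a rational $Q\in H_\infty$ with the same property. Averaging $Q(s)$ with $\overline{Q(\bar s)}$ makes its coefficients real. Hence some stabilizing controller satisfies $J(K)\le1$. Theorem \ref{thm:case1} now gives (III), and shows that (III) implies (I). The remaining claims follow from Theorem \ref{thm:case1} and Proposition \ref{prop:alg}.
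\end{proof}

\section{Application of Theorem \ref{thm:main} to limitation analysis}\label{sec:app}
Taking $\gamma=\gamma^*$ in Theorem \ref{thm:main} gives the following alternative.

\begin{corollary}
If $\gamma^*>0$, exactly one of the following holds.
\begin{enumerate}
\item A stabilizing controller of order at most $n$ attains $\gamma^*$.
\item For every $c>0$ there is $\varepsilon>0$ such that every admissible controller with $J(K)\le\gamma^*+\varepsilon$ has $\mu(K)>c$.
\end{enumerate}
\end{corollary}

For a stabilizing controller, $1/\mu(K)$ is the robustness margin against stable perturbations $v=\Delta(x,u)$ in \eqref{loop}, by the small gain theorem \cite{ZDG}. In the second alternative this margin tends to zero as the performance approaches $\gamma^*$, whichever design method and controller order are used.

\begin{example}
Let $\kappa\ne0$, and consider
\[
\dot x=-x+w+u,\qquad z=\kappa x+w,\qquad y=x .
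\]
Both $G_{zu}$ and $G_{yw}$ have a zero at $\infty$. Every closed-loop transfer function equals $1$ at $\infty$, and $u=-ky$ gives $1+\kappa/(s+1+k)$. Hence $\gamma^*=1$.

Here $\cS=\cT=\R$, so \eqref{LMI} is the unreduced LMI. The forms $D_X$ and $D_Y$ vanish identically, and the LMI reads $X,Y>0$, $XY\ge1$, independently of $\kappa$. The resonances are the multiples of $p=(0,0)$, $p'=(-\kappa,1)$, with $\theta=\pi/2$. They are trivial exactly when $X=-1/\kappa$ and $Y=-\kappa$. Thus an optimal controller exists if and only if $\kappa<0$, although the LMI problem always has a minimizer.
\end{example}

\begin{example}
Let $G$ be a stable, strictly proper scalar transfer function of degree $n\geq1$. With a minimal realization of $G$, consider the plant $z=(Gw-u,\,w)$, $y=w$. Then $J(K)^2=1+\|G-K\|_\infty^2$ for stabilizing $K$. Hence $\gamma^*=1$, and the only optimal transfer function is $K=G$. The order bound in Theorem \ref{thm:main} is therefore sharp.

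In this example $\cS=\cT=\{0\}$, and \eqref{LMI} holds trivially. For the unreduced LMI at $\gamma^*$ we have $\zeta=(0,\zeta_2)$ and
\[
D_X=-2\zeta_2B_1^T\xi-(B_1^T\xi)^2-2\xi^TXA^T\xi .
\]
Since $B_1\ne0$, this form is indefinite for every $X$. The unreduced LMI is infeasible at $\gamma^*$, although an optimal controller exists.
\end{example}

\section{Conclusion}\label{sec:con}
We characterized the attainment of a positive $H_\infty$ infimum for every stabilizable and detectable plant. Two features of the strict suboptimal theory survive at the optimum: the problem is decided by LMIs, and the order of the plant suffices. The LMI must first be reduced by the stable zero dynamics, and common zeros on $\ii\R\cup\{\infty\}$ may require finitely many further affine constraints. If the test fails, no admissible controller is optimal, and the internal gain diverges along every minimizing sequence.

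The test presupposes the exact value of $\gamma^*$ and exact rank decisions. Its bit complexity and a numerically reliable implementation remain to be studied.

\appendix
\section{Fundamental facts}
\begin{fact}[Parrott \cite{Parrott}]\label{f:parrott}
Let $\mathcal D\subset\mathcal H$ and $\mathcal D_*\subset\mathcal H_*$ be subspaces of Euclidean spaces. Let $U_r:\mathcal D\to\mathcal H_*$ and $U_l:\mathcal D_*\to\mathcal H$ be linear and compatible, that is, $\langle U_rk,l\rangle=\langle k,U_ll\rangle$ on $\mathcal D\times\mathcal D_*$. Then some $U:\mathcal H\to\mathcal H_*$ of norm $\max\{\|U_r\|,\|U_l\|\}$ satisfies $U|_{\mathcal D}=U_r$ and $U^T|_{\mathcal D_*}=U_l$.
\end{fact}

\begin{fact}[Bounded real lemma \cite{AV}]\label{f:brl}
If $(a,b,c,d)$ is minimal and stable with $H_\infty$ norm at most one, then some $P\succ0$ satisfies $2h^TP(ah+bw)\le|w|^2-|ch+dw|^2$ for all $h,w$.
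\end{fact}

\begin{fact}[F. and M. Riesz; see \cite{Duren}]\label{f:riesz}
A complex measure on $\T$ that annihilates all polynomials is of the form $f\,dm$ with $f\in H_1$.
\end{fact}

\begin{fact}[Phelps \cite{Phelps}]\label{f:phelps}
A Lipschitz map between separable real Hilbert spaces is G\^ateaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure.
\end{fact}

\begin{fact}[Fan \cite{Fan}]\label{f:fan}
Consider a family of real-valued, lower semicontinuous convex functions on a compact convex set. If every finite nonnegative combination of them is nonpositive somewhere, then they are all nonpositive at a common point.
\end{fact}

\section{Proofs of technical lemmas}
\subsection{Proof of Lemma \ref{lem:zero}}\label{app:zero}
By transposition it suffices to treat $\cR$. Choose $L$ such that $(A+LC_2)^T$ leaves $\cV_d$ invariant and is Hurwitz on it, and $(B_1+LD_{21})^T\cV_d=0$. If $C_2x+D_{21}w=0$, then
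\begin{align}\label{inj}
\xi^T(Ax+B_1w)=\xi^T(A+LC_2)x\qquad(\xi\in\cV_d).
\end{align}
The right side vanishes for $x\in\cT$, which proves the first claim.

We show that $P_{-1}$ is onto. Otherwise some nonzero $\xi\in\cT$ satisfies $\xi^T(x'+x)=0$ on $\cR$. Since $\cR^\perp=(\cV_d\times\{0\})+\im\,(C_2\ \ D_{21})^T$, there is $v$ with
\[
A^T\xi+C_2^Tv\in-\xi+\cV_d,\qquad B_1^T\xi+D_{21}^Tv=0 .
\]
Extending the feedback $L^T|_{\cV_d}$ by $\xi\mapsto v$, we see that $\cV_d+\R\xi$ has the defining property of $\cV_d$. This contradicts maximality.

Hence $P_s$ is onto exactly when $\dim\ker P_s$ takes its generic value. For $\Re s\ge0$, the kernel of $P_s$ equals that of \eqref{pencil}. Indeed, if $(x,w)$ is in the latter kernel, then \eqref{inj} shows that $x$ is annihilated by $(A+LC_2-sI)^T\cV_d=\cV_d$, so $x\in\cT$. This proves the claim for finite $s$. It also shows that the generic value is the generic nullity of $G_{yw}(s)$. Since $\ker P_\infty=\{0\}\times\ker D_{21}$, the claim for $s=\infty$ follows.

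\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}
Let $\cT'$ be $\cT$ or $\R^n$. We extend a stable model over $(\cS,\cT')$ to a stable model over $(\R^n,\cT')$ by adding $\dim\ker\beta+\dim\cV$ states. The new states affect neither $h$ nor $z$, so the transfer matrix is unchanged. The kernel of $\alpha$ will also be unchanged.

First we make $\beta$ injective. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $H_0=\ker\beta$. If $x\in H_0$ and $C_2x=0$, then \eqref{M2} gives $Ax\in H_0$. Hence an unobservable eigenvector of $(\Pi A|_{H_0},C_2|_{H_0})$ is one of $(A,C_2)$, and the former pair is detectable. Choose $L_0$, with values in $H_0$, such that $(\Pi A+L_0C_2)|_{H_0}$ is Hurwitz. Add the state $h_0\in H_0$ with
\[
\dot h_0=(\Pi A+L_0C_2)(\beta^\dagger h+h_0)+(\Pi B_1+L_0D_{21})w,
\]
where $\beta^\dagger$ is the pseudoinverse. Replace $\beta x$ by $(\beta x,\Pi x)$ and $\alpha\xi$ by $(\alpha\xi,0)$. Conditions \eqref{M1} and \eqref{M3b} are unaffected, and \eqref{M2} holds because $\beta^\dagger\beta x+\Pi x=x$. We keep the previous notation for this enlarged model.

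Since $\beta$ is now injective, \eqref{M1} allows us to choose a linear map $\sigma:H\to\R^n$ with $\sigma\beta x=x$ on $\cT'$ and $\xi^T\sigma h=\langle\alpha\xi,h\rangle$ for $\xi\in\cS$. Consider
\[
\varrho(h,w)=\begin{pmatrix}\sigma(ah+bw)-A\sigma h-B_1w\\ch+dw-C_1\sigma h-D_{11}w\end{pmatrix}.
\]
By \eqref{M3b}, $\varrho$ takes values in $\cL^\perp=(\cV\times\{0\})+\im\left(\begin{smallmatrix}B_2\\D_{12}\end{smallmatrix}\right)$. Hence $\varrho=(B_2u_0-v_0,\ D_{12}u_0)$, where $u_0$ and $v_0\in\cV$ are chosen as linear functions of $\varrho$. With $F$ from \eqref{friend}, add the state $v\in\cV$ with
\[
\dot v=(A+B_2F)v+v_0 .
\]
The model remains stable. The signals $x=\sigma h+v$ and $u=u_0+Fv$ satisfy
\begin{align}\label{realize}
\dot x=Ax+B_1w+B_2u,\qquad ch+dw=C_1x+D_{11}w+D_{12}u .
\end{align}
Define $\tilde\beta=(\beta,0)$, and define $\tilde\alpha$ on $\R^n$ by $\langle\tilde\alpha\xi,(h,v)\rangle=\xi^T(\sigma h+v)$. Then \eqref{M1} is clear, and \eqref{M3b} follows from \eqref{realize}. Condition \eqref{M2} persists because $\varrho(\beta x,w)=0$ on $\cR$, so that $v_0=0$ there. Finally, $\tilde\alpha\xi=0$ means that $\xi\in\cV^\perp=\cS$ and $\alpha\xi=0$. This completes the extension.

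Apply the extension with $\cT'=\cT$. Then apply it, with $\cT'=\R^n$, to the transposed plant and the transposed model, in which $\alpha$ and $\beta$ are interchanged. Transposing back gives a stable model over $(\R^n,\R^n)$. In terms of the original model, its dimension is
\begin{align*}
&\dim H+\dim\ker\beta+\dim\cV+\dim\ker\alpha+\dim\cV_d\\
&\qquad\le\dim\cS+\dim\cT+\dim\cV+\dim\cV_d=2n,
\end{align*}
because $\dim H\le\rank\alpha+\rank\beta$. Lemma \ref{lem:loop} gives the required controller.

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}
Let $\mathcal B$ be the set of causal linear operators on $L_2$ of norm at most $\mu$. It is convex and compact in the weak operator topology. For $w\in L_2$, the function $f_w(R)=\|T(R)w\|_2^2-\gamma^2\|w\|_2^2$ is convex and lower semicontinuous on $\mathcal B$.

Fix $w_1,\ldots,w_k$, and put $w=\sum g_iw_i$ with independent standard normal variables $g_i$. Let $\chi$ be an independent, centered, nondegenerate Gaussian vector in $L_2$, and put $r=T_3w+\varepsilon\chi$ with $\varepsilon>0$. By Fact \ref{f:phelps}, the derivative $\cQ'(r)$ exists almost surely. It belongs to $\mathcal B$, and so does its weak expectation $R_\varepsilon$. Integration by parts in $g_i$ gives $\mathbb E[g_i\cQ(r)]=R_\varepsilon T_3w_i$. Hence $z=T_1w+T_2\cQ(r)$ satisfies $\mathbb E[g_iz]=T(R_\varepsilon)w_i$. By Bessel's inequality and the Lipschitz property,
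\[
\sum_i\|T(R_\varepsilon)w_i\|_2^2\le\mathbb E\|z\|_2^2\le\gamma^2\sum_i\|w_i\|_2^2+O(\varepsilon).
\]
A cluster point $R$ as $\varepsilon\to0$ satisfies $\sum_if_{w_i}(R)\le0$. Since $f_{tw}=t^2f_w$, Fact \ref{f:fan} shows that the compact convex set $\mathcal B_0=\{R\in\mathcal B:\|T(R)\|\le\gamma\}$ is nonempty.

Let $S_t$ be the delay by $t\ge0$. Causality gives $RS_t=S_tS_t^*RS_t$, and therefore $T(S_t^*RS_t)=S_t^*T(R)S_t$. The commuting continuous affine maps $R\mapsto S_t^*RS_t$ thus preserve $\mathcal B_0$. By the Markov--Kakutani theorem they have a common fixed point. It commutes with all delays, so it is given by a transfer matrix $Q\in H_\infty$ with the required bounds.

\end{document}
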